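# Exact Margins for One-Sided Lipschitz Perturbations of Contractive Systems on Convex or Robustly Invariant Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic norms give simple sufficient conditions for a perturbed contractive system to remain incrementally exponentially stable. This letter determines the exact condition. We fix a nominal system and an arbitrary norm, and consider all perturbations that keep a set invariant and obey a prescribed one-sided Lipschitz bound, subject to mild regularity assumptions. An amplitude bound may be added when the one-sided bound is nonnegative and the set is nominally invariant. On closed convex sets with interior, the worst-case Lipschitz constant of the perturbed flow is the exponential of the value of an explicit optimal control problem. The formula holds up to the factor $K$ on robustly invariant $K$-reachable sets that are the closure of their interior. In both settings it gives a necessary and sufficient condition for the whole class to preserve incremental exponential stability. As an application, we show that for compact sets, continuous bounds and finite amplitude, this condition can always be certified by one scalar function.

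**Keywords:** Contractivity, logarithmic norms, converse theorems, perturbed systems, time-varying systems.

## I. Introduction

A robustness test is most informative when its failure has a meaning. If a test is only sufficient, a negative answer may reflect either a fragile system or a wasteful estimate. For the stability of an equilibrium, this ambiguity is addressed by stability radii [1], and for input-output stability by converse passivity and small-gain theorems [2]. We study the same question for incremental exponential stability (IES), which compares trajectories with one another.

The usual route to IES bounds the logarithmic norm of the Jacobian and applies Coppel's inequality [3]–[6]. Sontag [4] treated perturbations that decay exponentially together with their Jacobians. Oliveira, Honarpisheh, Bozdag and Sznaier [7] allowed a sum of two terms. The one-sided Lipschitz constant of the first has an integral that is bounded above, and that of the second is eventually smaller than the nominal contraction rate. Averaged conditions go further. Pogromsky and Matveev [8] used averaging functions to obtain input-dependent criteria, and Vrabel [9] averaged logarithmic norms over invariant measures. All of these tests are sufficient conditions.

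The converse results known to us concern other questions. IES implies the existence of a Riemannian contraction metric under suitable bounds [10], and a metric that works for all additive inputs must be constant [11]. Exact criteria have also been found for common contraction metrics of dissipative Hamiltonian systems [12] and for Lindblad equations with arbitrary Hamiltonian driving [13].

In this letter, we replace the main proposition of [7] by a necessary and sufficient condition. The perturbations are described by a one-sided Lipschitz bound, which may depend on state and time, and by an optional amplitude bound. The norm need not be smooth, and the nominal system need not be contracting. For convex or robustly invariant sets, under Assumptions 1 and 2 below, we compute the worst-case Lipschitz constant of the flow on every time interval. The value is exact in the convex case and is otherwise determined up to the reachability constant. The upper bound is Coppel's inequality along trajectories. The contribution is the matching lower bound, which holds for each nominal system, and a single perturbation that realizes the worst rate. For vanishing perturbations of an IES system on a bounded set, we show under positivity and uniform continuity assumptions that the exact margin is read off one interior nominal trajectory.

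As an application, we prove that a scalar weight, of the kind used in [8], is a lossless certificate when the set is compact, the bounds are continuous and the amplitude is finite. For the planar example of [7], the exact margin for vanishing perturbations is $2$, twice the margin certified by [7].

## II. Preliminaries

Fix a norm $|\cdot|$ on $\mathbb R^n$, with dual norm $|\cdot|_*$ and induced matrix norm $\|\cdot\|$. The Euclidean norm is $|\cdot|_2$. A *vector field* is a map $F:\mathbb R^n\times[0,\infty)\to\mathbb R^n$ such that $F$ and $\nabla_xF$ are continuous. A set $G$ is *forward invariant* for $F$ if each solution that starts in $G$, at any time, exists and stays in $G$ at all later times. We abbreviate lower semicontinuous by lsc.

**Definition 1** ([4]). A set $G$ is *$K$-reachable* if any $x,y\in G$ are joined by a $C^1$ curve $p:[0,1]\to G$ with $|p'|\le K|x-y|$. Convex sets are $1$-reachable.

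**Definition 2.** A system with flow $\varphi$ is *IES* on a forward invariant set $G$, with rate $\lambda>0$ and overshoot $C$, if
$$|\varphi(t;s,x)-\varphi(t;s,y)|\le Ce^{-\lambda(t-s)}|x-y|$$
for all $x,y\in G$ and $t\ge s\ge0$.

We will use the following approximation. If $\sigma:[s,\infty)\to(-\infty,\infty]$ is lsc and locally integrable, then for each $\epsilon>0$ there is a continuous $r$ with
$$r<\sigma,\qquad \int_s^\infty(\sigma-r)\,d\tau<\epsilon. \tag{1}$$
Indeed, on a compact interval $\sigma$ is an increasing limit of continuous functions. Apply monotone convergence on overlapping intervals with summable errors, subtract small constants, and patch with a partition of unity.

### A. Contraction Theory

**Definition 3.** The *logarithmic norm* of a matrix $A$ is $\mu(A)=\lim_{h\downarrow0}(\|I+hA\|-1)/h$. A vector field $f$ is *infinitesimally contracting* on $G$ with rate $c>0$ if $\mu(\nabla_xf)\le-c$ on $G\times[0,\infty)$.

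The function $\mu$ is convex, subadditive and $1$-Lipschitz. It satisfies $\mu(A+aI)=\mu(A)+a$, and the limit defining it is an infimum over $h>0$ [5].

**Theorem 1** (Coppel [3]). If $A$ is continuous and $\dot w=A(t)w$, then $|w(t)|\le|w(s)|\exp\int_s^t\mu(A)\,d\tau$ for $t\ge s$.

For $v\ne0$, put
$$N(v;d)=\lim_{h\downarrow0}\frac{|v+hd|-|v|}{h|v|}.$$
By convexity this limit is also an infimum, so $N$ is upper semicontinuous. It is subadditive and $|v|^{-1}$-Lipschitz in $d$. It is unchanged when $v$ and $d$ are multiplied by the same positive number, and $N(v;d+av)=N(v;d)+a$ for real $a$. Along a nonvanishing $C^1$ curve, $\log|v|$ has right derivative $N(v;\dot v)$ and left derivative $-N(v;-\dot v)$. We need the classical identity
$$\mu(A)=\sup_{v\ne0}\,\bigl(-N(v;-Av)\bigr). \tag{2}$$
To check it, call the supremum $\nu$. Since $-N(v;-Av)\le N(v;Av)\le\mu(A)$, we have $\nu\le\mu(A)$. Integrating the left derivative along $\dot v=Av$ gives $\|e^{hA}\|\le e^{h\nu}$, so $\mu(A)\le\nu$.

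For a closed convex set $G$ and $x\in G$, let $T_G(x)$ be the closed convex cone generated by $G-x$.

**Theorem 2** (Nagumo; see [14]). Let $G$ be closed and convex. The solutions of $\dot x=F(x,t)$ that start in $G$ stay in $G$ for as long as they exist if and only if $F(x,t)\in T_G(x)$ for all $x\in G$ and $t\ge0$.

If also $\mu(\nabla_xF)\le\ell(t)$ on $G$ with $\ell$ locally integrable, these solutions exist for all later times. This follows from $\frac{d}{dt}|x-x_0|\le\ell|x-x_0|+|F(x_0,t)|$ for a fixed $x_0\in G$.

## III. Exact Robustness of Contractive Systems

Let $f$ and $\delta$ be vector fields, and consider
$$\dot x=f(x,t)+\delta(x,t) \tag{3}$$
on a forward invariant set $G$. We write $\varphi_\delta$ for the flow and $L_\delta(t,s)$ for the Lipschitz constant of $\varphi_\delta(t;s,\cdot)$ on $G$.

Proposition 1 of [7] assumes that $G$ is $K$-reachable, that $f$ is infinitesimally contracting with rate $c$, and that $\delta=g_1+g_2$. With $\zeta_i(t)=\sup_{x\in G}\mu(\nabla_xg_i(x,t))$, it requires $\zeta_2$ to be locally bounded and
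$$\sup_{t\ge t_0}\int_{t_0}^t\zeta_1\,d\tau<\infty,\qquad \limsup_{t\to\infty}\zeta_2(t)<c. \tag{4}$$
It concludes that, for some $K_p,\lambda_p>0$,
$$L_\delta(t,t_0)\le K_pe^{-\lambda_p(t-t_0)},\qquad t\ge t_0. \tag{5}$$

This test evaluates the Jacobian at the worst state of $G$ at every instant, even if the perturbation is too weak to hold a trajectory there. It also uses the worst tangent direction and the subadditivity of $\mu$. We show that, over the classes defined below, only the first of these steps loses anything.

### A. Time-Varying Perturbations

**Assumption 1.** The set $G$ is $K$-reachable and has more than one point. The function $\zeta:G\times[0,\infty)\to(-\infty,\infty]$ is lsc, and
$$m(x,t):=\mu(\nabla_xf(x,t))+\zeta(x,t)\le\ell(t)$$
on $G\times[0,\infty)$ for some locally integrable $\ell$. The amplitude bound $\gamma(t)$ is either identically $\infty$, or finite, continuous and positive.

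The function $\zeta_1+\zeta_2$ in (4) is automatically lsc, because each $\zeta_i$ is a supremum of continuous functions.

Let $\mathcal D=\mathcal D(\zeta,\gamma)$ be the class of vector fields $\delta$ such that $G$ is forward invariant for (3) and
$$\mu(\nabla_x\delta(x,t))\le\zeta(x,t),\qquad|\delta(x,t)|\le\gamma(t) \tag{6}$$
on $G\times[0,\infty)$. An *admissible path* is an absolutely continuous curve $y:[s,t]\to G$ with $|\dot y-f(y,\tau)|\le\gamma(\tau)$ almost everywhere. Define
$$W(t,s)=\sup_{y\text{ admissible}}\int_s^tm(y(\tau),\tau)\,d\tau,\qquad
\kappa(\lambda)=\sup_{t\ge s\ge0}\bigl[W(t,s)+\lambda(t-s)\bigr]. \tag{7}$$

For necessity, the invariance requirement must leave the perturbation some freedom.

**Assumption 2.** One of the following holds.

- **(A)** $G$ is closed and convex with nonempty interior, $\gamma\equiv\infty$, and $\mathcal D\neq\emptyset$.
- **(B)** $G$ is closed and convex with nonempty interior and is forward invariant for $f$. Moreover, $\gamma$ is finite and $\zeta\ge0$.
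- **(C)** $G$ is the closure of its interior, $\gamma$ is finite and $\zeta\ge0$. Moreover, $G$ is *robustly invariant*: it is forward invariant for $f+\delta$ whenever the vector field $\delta$ satisfies $|\delta|\le\gamma$ on $G\times[0,\infty)$.

In each case, $\mathcal D$ is closed under convex combinations with continuous time-dependent weights. The constraints (6) are convex, and invariance follows from Theorem 2 or directly from (C).

We begin with three lemmas. The first shows that a matrix perturbation can make Coppel's inequality nearly an equality in any norm. The idea of turning a solution toward the direction of fastest growth goes back to Millionshchikov [15]. A general norm has no rotations, so we use rank-one maps. A related mechanism is the lossless transport along norm-one projections in [16].

**Lemma 1.** Let $A$ be a continuous matrix function on $[s,\infty)$, let $b:[s,\infty)\to(-\infty,\infty]$ be lsc and locally integrable, and let $\epsilon>0$. There are a continuous matrix function $B$ with $\mu(B(\tau))<b(\tau)$ for all $\tau$, and a nonvanishing solution of $\dot w=(A+B)w$, such that
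$$\log\frac{|w(t_2)|}{|w(t_1)|}\ge\int_{t_1}^{t_2}\bigl(\mu(A)+b\bigr)\,d\tau-\epsilon,\qquad t_2\ge t_1\ge s. \tag{8}$$

*Proof.* We choose the direction of $w$, then its length, and finally $B$.

Put $\beta(\tau,v)=\mu(A(\tau))+N(v;-A(\tau)v)$. By (2), $\inf_v\beta(\tau,v)=0$. Also,
$$0\le\beta(\tau,v)\le2\|A(\tau)\|,\qquad|\beta(\tau,v)-\beta(\tau',v)|\le2\|A(\tau)-A(\tau')\|.$$
Hence there is a nonvanishing piecewise constant $v(\tau)$, with locally finitely many jumps, for which $\beta(\tau,v(\tau))<\frac\epsilon4e^{-(\tau-s)}$. If $n\ge2$, replace each jump by a $C^1$ transition in $\mathbb R^n\setminus\{0\}$. The bound $\beta\le2\|A\|$ does not depend on the speed of $v$. Sufficiently short transitions therefore give a nonvanishing $C^1$ curve with
$$\int_s^\infty\beta(\tau,v(\tau))\,d\tau<\epsilon/2 .$$
If $n=1$, then $\beta\equiv0$ and we take $v\equiv1$.

The function $\sigma=b-N(v;\dot v-Av)$ is lsc and locally integrable. By (1), choose a continuous $r<\sigma$ with $\int_s^\infty(\sigma-r)\,d\tau<\epsilon/2$. Set
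$$w(\tau)=v(\tau)\exp\int_s^\tau r,\qquad d=\dot w-Aw.$$
Then
$$N(w;d)=N(v;\dot v-Av)+r<b. \tag{9}$$
By subadditivity of $N$, the right derivative of $\log|w|$ satisfies
$$r+N(v;\dot v)\ge r+N(v;\dot v-Av)-N(v;-Av)=\mu(A)+b-(\sigma-r)-\beta .$$
Integration gives (8).

It remains to find a continuous $B$ with $Bw=d$ and $\mu(B)<b$. Fix $\tau_0$. By (9), there is $h>0$ such that $(|w+hd|-|w|)/(h|w|)<b$ at $\tau_0$. Choose $j$ with $j^\top w(\tau_0)=1$ and $|j|_*=1/|w(\tau_0)|$. For $\tau$ near $\tau_0$, define
$$B_{\tau_0}(\tau)=\frac1h\left[\frac{(w(\tau)+hd(\tau))\,j^\top}{j^\top w(\tau)}-I\right].$$
Then $B_{\tau_0}w=d$, and
$$\mu(B_{\tau_0})\le\frac{\|I+hB_{\tau_0}\|-1}{h}=\frac1h\left[\frac{|w+hd|\,|j|_*}{|j^\top w|}-1\right].$$
The last expression is continuous and is smaller than $b$ at $\tau_0$. Since $b$ is lsc, it is smaller than $b$ near $\tau_0$. Both requirements on $B$ are convex, so a partition of unity combines these local solutions into the required $B$. ∎

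The next lemma realizes $B$ as the Jacobian of a member of $\mathcal D$. It is a variant of Franks' lemma [17]. As in [18], the derivative is changed along a path of acceptable matrices, which here is a segment.

**Lemma 2.** Let Assumption 1 hold and let $\delta_0\in\mathcal D$. Let $z$ solve $\dot z=f+\delta_0$ on $[s,\infty)$ with $z(s)\in\operatorname{int}G$. Suppose that $\delta_0$ satisfies both inequalities in (6) strictly at $(z(\tau),\tau)$ for every $\tau\ge s$. Then for each $\epsilon>0$ there is $\delta\in\mathcal D$ with
$$\log L_\delta(t_2,t_1)\ge\int_{t_1}^{t_2}m(z(\tau),\tau)\,d\tau-\epsilon,\qquad t_2\ge t_1\ge s. \tag{10}$$

*Proof.* The flow of $f+\delta_0$ is a local diffeomorphism that maps $G$ into $G$, so $z$ stays in $\operatorname{int}G$. If $s>0$, extend $z$ slightly backward, so that the hypotheses hold on $[s',\infty)$ for some $s'\in(0,s)$. If $s=0$, put $s'=0$. Apply Lemma 1 on $[s',\infty)$ with $A(\tau)=\nabla_xf(z(\tau),\tau)$ and $b(\tau)=\zeta(z(\tau),\tau)$. The function $b$ is lsc and at most $\ell-\mu(A)$, so it is locally integrable. Let $B_0(\tau)=\nabla_x\delta_0(z(\tau),\tau)$.

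Take a smooth $\theta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Put $\theta_R(a)=\theta(R^{-1}\log|a|_2)$ and $\theta_R(0)=1$. This function is smooth, equals $1$ near $0$, and vanishes for $|a|_2\ge e^{-R}$. Moreover, $\|a\nabla\theta_R(a)^\top\|=O(1/R)$ uniformly in $a$. With $a=x-z(\tau)$, define
$$\Delta_R(x,\tau)=\theta_R(a)\,\bigl(B(\tau)-B_0(\tau)\bigr)a .$$
Then
$$\nabla_x(\delta_0+\Delta_R)=\bigl[(1-\theta_R)B_0+\theta_RB\bigr]+\bigl[\nabla_x\delta_0(x,\tau)-B_0\bigr]+(B-B_0)\,a\nabla\theta_R^\top. \tag{11}$$

Let $J\subset[s',\infty)$ be compact. By lower semicontinuity and compactness, there is $\eta>0$ such that
$$\zeta(x,\tau)\ge\max\{\mu(B(\tau)),\mu(B_0(\tau))\}+\eta$$
for $\tau\in J$ and $x$ in a fixed small ball about $z(\tau)$. On the set where $|a|_2\le e^{-R}$ and $\tau\in J$, the last two terms of (11) tend uniformly to zero as $R\to\infty$. So does $\delta_0(x,\tau)+\Delta_R(x,\tau)-\delta_0(z(\tau),\tau)$. By convexity of $\mu$, for large $R$ the field $\delta_0+\Delta_R$ satisfies (6) on $G\times J$. For large $R$ and $\tau\in J$, the support of $\Delta_R(\cdot,\tau)$ also lies in $\operatorname{int}G$.

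Choose a locally finite family of continuous weights $\chi_k:[0,\infty)\to[0,1]$ with compact supports in $[s',\infty)$, such that $\sum_k\chi_k\le1$ with equality on $[s,\infty)$. Choose $R_k$ as above for $J=\operatorname{supp}\chi_k$, and set
$$\delta=\delta_0+\sum_k\chi_k\Delta_{R_k}.$$
This vector field satisfies (6) by convexity.

To check invariance, let $Q$ be the support of $\delta-\delta_0$ in $(x,\tau)$. Over a compact time interval, $Q$ is compact and its states lie in $\operatorname{int}G$. Consider a solution $x$ of (3) that starts in $G$, and a later time $t$ in its domain. Let $t'\le t$ be the last time at which its graph meets $Q$, or the initial time if there is none. Then $x(t)=\varphi_{\delta_0}(t;t',x(t'))\in G$. This formula also bounds $x$ on bounded time intervals. Hence $\delta\in\mathcal D$.

On $[s,\infty)$, the curve $z$ solves (3), and the variational equation along it is $\dot w=(A+B)w$. Since $z(t_1)$ is an interior point, $L_\delta(t_2,t_1)\ge|w(t_2)|/|w(t_1)|$. Now (8) gives (10). ∎

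The third lemma shows that an admissible path can be tracked without violating (6) or the invariance of $G$.

**Lemma 3.** Let Assumption 1 and (B) or (C) hold, and let $y$ be an admissible path on $[s,t]$. For small $\rho>0$ there are $\delta_\rho\in\mathcal D$ that satisfy (6) strictly, and solutions $z_\rho$ of $\dot z=f+\delta_\rho$ with $z_\rho(s)\in\operatorname{int}G$, such that $z_\rho\to y$ uniformly on $[s,t]$ as $\rho\to0$.

*Proof.* Let $q_\rho(a)=a/(\rho+|a|)$. This map is Lipschitz, and $|q_\rho|<1$. The norm is differentiable at almost every $a$, with a gradient $j$ satisfying $|j|_*=1$. At such a point,
$$\mu(-\nabla q_\rho(a))=\mu\left(-\frac{I}{\rho+|a|}+\frac{aj^\top}{(\rho+|a|)^2}\right)\le-\frac{\rho}{(\rho+|a|)^2}<0. \tag{12}$$
Extend $y$ by constants to $[0,\infty)$. Take a smooth probability density $\psi$ with compact support in $\operatorname{int}G$, and for $0<\rho<1$ define
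$$\delta_\rho(x,\tau)=\gamma(\tau)\int q_\rho\bigl((1-\rho)y(\tau)+\rho p-x\bigr)\psi(p)\,dp .$$
The integral is a smooth function of $(1-\rho)y(\tau)-x$, so $\delta_\rho$ is a vector field. We have $|\delta_\rho|<\gamma$, and $\mu(\nabla_x\delta_\rho)<0\le\zeta$ by (12) and Jensen's inequality.

In case (C), invariance is automatic. In case (B), the point $(1-\rho)y+\rho p$ lies in $G$. Hence $\delta_\rho(x,\tau)\in T_G(x)$ for $x\in G$, and Theorem 2 applies. Thus $\delta_\rho\in\mathcal D$.

Choose $z_\rho(s)\in\operatorname{int}G$ within $\rho$ of $y(s)$, and put $a=y-z_\rho$. At $x=z_\rho$, the argument of $q_\rho$ is $a'=a+O(\rho)$, uniformly on $[s,t]\times\operatorname{supp}\psi$. When $|a|\ge\sqrt\rho$,
$$\left|q_\rho(a')-\frac a{|a|}\right|\le\frac{\rho}{\rho+|a'|}+\frac{2|a'-a|}{|a|}=O(\sqrt\rho).$$
The field $f$ is uniformly Lipschitz in $x$ within distance $1$ of the path. So there is $M$, independent of $\rho$, such that almost everywhere on $\{\sqrt\rho\le|a|\le1\}$,
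$$\dot a=-\gamma\frac a{|a|}+u,\qquad|u|\le\gamma+M|a|+M\sqrt\rho .$$
On this set $\frac d{d\tau}|a|\le-\gamma+|u|\le2M|a|$. Since $|a(s)|\le\sqrt\rho$, we obtain $|a|\le\sqrt\rho\,e^{2M(t-s)}$ on $[s,t]$ as soon as this bound is less than $1$. ∎

We can now state the main result.

**Theorem 3.** Let Assumption 1 hold.

1. Every $\delta\in\mathcal D$ satisfies $L_\delta(t,s)\le Ke^{W(t,s)}$ for $t\ge s\ge0$. In particular, if $\lambda>0$ and $\kappa(\lambda)<\infty$, then (3) is IES with rate $\lambda$ and overshoot $Ke^{\kappa(\lambda)}$.

If Assumption 2 also holds, then:

2. For all $t\ge s\ge0$,
$$e^{W(t,s)}\le\sup_{\delta\in\mathcal D}L_\delta(t,s)\le Ke^{W(t,s)}. \tag{13}$$
For convex $G$, the supremum equals $e^{W(t,s)}$.
3. There is a single $\delta^\star\in\mathcal D$ such that, for every $\lambda>0$, the field $f+\delta^\star$ is IES with rate $\lambda$ only if $\kappa(\lambda)<\infty$.

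Consequently, under Assumptions 1 and 2, system (3) is IES for every $\delta\in\mathcal D$, with constants that may depend on $\delta$, **if and only if**
$$\kappa(\lambda)<\infty\quad\text{for some }\lambda>0. \tag{14}$$
The rates valid for the whole class are exactly these $\lambda$. For convex $G$, the least common overshoot at such a rate is $e^{\kappa(\lambda)}$.

*Proof.* *Part 1.* This is the argument of [4], [7], with the state kept inside the integral. Join two points of $G$ by a curve $p$ as in Definition 1. The vector $\partial_r\varphi_\delta(\tau;s,p(r))$ solves the variational equation along a solution in $G$, and $\mu(\nabla_xf+\nabla_x\delta)\le m$ there. Theorem 1 and integration over $r$ give
$$L_\delta(t,s)\le K\sup_{x\in G}\exp\int_s^tm(\varphi_\delta(\tau;s,x),\tau)\,d\tau. \tag{15}$$
Each of these solutions is an admissible path, which proves Part 1.

*Part 2 in cases (B) and (C).* Let $y$ be admissible on $[s,t]$. Apply Lemma 2 to the pairs $(\delta_\rho,z_\rho)$ from Lemma 3, and let $\epsilon\to0$ and then $\rho\to0$. Since $m$ is lsc and locally bounded below, Fatou's lemma gives
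$$\sup_{\delta\in\mathcal D}\log L_\delta(t,s)\ge\liminf_{\rho\to0}\int_s^tm(z_\rho,\tau)\,d\tau\ge\int_s^tm(y,\tau)\,d\tau .$$
Take the supremum over $y$.

*Part 2 in case (A).* The function $\bar m(\tau)=\sup_{x\in G}m(x,\tau)$ is lsc and locally integrable. By (1), choose a continuous $r<\bar m$ with $\int_0^\infty(\bar m-r)\,d\tau<\epsilon$. The set $\{m>r\}$ is relatively open in $G\times[0,\infty)$, and $\operatorname{int}G$ is dense in $G$. Hence some piecewise constant curve in $\operatorname{int}G$, with locally finitely many jumps, satisfies $m>r$ at all times. Replace its jumps by $C^1$ transitions along segments. As $m$ is bounded below on compact sets, sufficiently short transitions give a $C^1$ curve $z$ in $\operatorname{int}G$ with
$$\int_0^\infty\bigl(\bar m(\tau)-m(z(\tau),\tau)\bigr)\,d\tau<2\epsilon .$$

Take $\delta_1\in\mathcal D$ and put $u=\dot z-f(z,\tau)-\delta_1(z,\tau)$. Choose a continuous $M(\tau)>0$ so large that $z+u/M\in G$, and define
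$$\delta_0(x,\tau)=\delta_1(x,\tau)+M(\tau)\left(z(\tau)+\frac{u(\tau)}{M(\tau)}-x\right).$$
The added term lies in $T_G(x)$ and has Jacobian $-MI$. Thus $\delta_0\in\mathcal D$, the inequalities (6) are strict, and $z$ solves $\dot z=f+\delta_0$. Lemma 2 gives one $\delta\in\mathcal D$ with
$$\log L_\delta(t,s)\ge\int_s^t\bar m\,d\tau-3\epsilon\qquad\text{for all }t\ge s\ge0. \tag{16}$$
Since $W(t,s)\le\int_s^t\bar m\,d\tau$, this proves (13). It also shows that $W(t,s)=\int_s^t\bar m\,d\tau$ in case (A).

*Part 3.* Let $\Lambda=\{\lambda>0:\kappa(\lambda)=\infty\}$. If $\Lambda$ is empty, any member of $\mathcal D$ will do. Otherwise choose $\lambda_k\in\Lambda$ such that each $\lambda\in\Lambda$ satisfies $\lambda\ge\lambda_k$ for all large $k$.

Fix $T$. For $s\le T\le t$, restricting paths gives $W(t,s)\le W(t,T)+\int_0^T|\ell|$. For $t\le T$, we have $W(t,s)\le\int_0^T|\ell|$. So the supremum defining $\kappa(\lambda_k)$ remains infinite when restricted to $s\ge T$. By Part 2, we can choose successively $s_k<t_k$, with $s_{k+1}\ge t_k+1$, and $\delta_k\in\mathcal D$ such that
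$$e^{\lambda_k(t_k-s_k)}L_{\delta_k}(t_k,s_k)\ge k .$$
Let $\delta^\star=\delta_k$ on $[s_k,t_k]$ and $\delta^\star=\delta_1$ on $[0,s_1]$, and interpolate linearly in time in the gaps. Then $\delta^\star\in\mathcal D$. For each $\lambda\in\Lambda$ we have $e^{\lambda(t_k-s_k)}L_{\delta^\star}(t_k,s_k)\to\infty$, which excludes IES with rate $\lambda$.

The criterion (14) and the statement on rates follow from Parts 1 and 3. The least overshoot follows from (13) with $K=1$. ∎

Without an amplitude bound, we obtain the exact form of the result of [7].

**Corollary 1.** Let Assumption 1 and (A) hold, put $\bar m(t)=\sup_{x\in G}m(x,t)$, and fix $t_0$. Every $\delta\in\mathcal D$ satisfies an estimate of the form (5) if and only if
$$\limsup_{t\to\infty}\frac1t\int_{t_0}^t\bar m\,d\tau<0. \tag{17}$$
Sufficiency needs only Assumption 1.

*Proof.* Since $\bar m$ is locally integrable, (17) is equivalent to a bound $\int_{t_0}^t\bar m\,d\tau\le C-\lambda(t-t_0)$ with $\lambda>0$. Sufficiency follows from (15), and necessity from (16). ∎

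**Remark 1.** Under (4), take $\zeta=\zeta_1+\zeta_2$ and move the time origin to $t_0$. Then $\bar m\le-c+\zeta_1+\zeta_2$, so (17) holds. Corollary 1 therefore contains the estimate of [7, Proposition 1].

The roles of $f$ and $\delta$ can also be exchanged. Let $G=\mathbb R^n$, and fix a perturbation $g$ for which $\nu(t)=\sup_x\mu(\nabla_xg(x,t))$ is locally integrable. Apply Corollary 1 with $g$ as the nominal field and $\zeta\equiv-c$; the class is nonempty because it contains $-cx$. It follows that $f+g$ satisfies (5) for every $f$ that is infinitesimally contracting with rate $c$ in the given norm if and only if $\limsup_{t\to\infty}t^{-1}\int_{t_0}^t\nu\,d\tau<c$.

**Remark 2.** Conditions (4) and (17) do not make the constants uniform in $t_0$, as Definition 2 requires. Take $f=-x$ and $g_1=a'(t)x$ on $\mathbb R$, where $a(t)=-t(1-\cos t)$, and $g_2=0$. Since $a\le0$, condition (4) holds for every $t_0$. Yet the gain over $[(2k-1)\pi,2k\pi]$ is $e^{(4k-3)\pi}$. The IES conclusion in [7] should thus be read with constants that depend on $t_0$. The uniform property is governed by (14).

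We next treat vanishing perturbations, the subject of [7, Corollary 1]. Here neither convexity nor robust invariance is needed.

**Corollary 2.** Let Assumption 1 hold with $G$ bounded and $\zeta>0$, and let the nominal system be IES on $G$. Let $x_*$ be a nominal solution with $x_*(0)\in\operatorname{int}G$, and put $m_*(t)=m(x_*(t),t)$. Suppose that
$$m(x,t)\le m_*(t)+\omega(|x-x_*(t)|)\quad\text{on }G\times[0,\infty), \tag{18}$$
where $\omega$ is finite and nondecreasing with $\omega(0+)=0$. Let $\mathcal D_0$ consist of those $\delta\in\mathcal D(\zeta,\infty)$ for which $\sup_{x\in G}|\delta(x,t)|\to0$.

1. For $\delta\in\mathcal D_0$, all solutions of (3) in $G$ converge to $x_*$. For each $\eta>0$ there is $C$ with $L_\delta(t,s)\le C\exp\int_s^t(m_*+\eta)\,d\tau$ for all $t\ge s\ge0$.
2. For every continuous $\gamma>0$, however fast it decays, and every $\epsilon>0$, some $\delta\in\mathcal D(\zeta,\gamma)$ satisfies $\log L_\delta(t,s)\ge\int_s^tm_*\,d\tau-\epsilon$ for all $t\ge s\ge0$.

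Hence (3) is IES for every $\delta\in\mathcal D_0$ if and only if, for some $\lambda>0$,
$$\sup_{t\ge s\ge0}\int_s^t(m_*+\lambda)\,d\tau<\infty. \tag{19}$$

*Proof.* Let $c_0$ and $K_0$ be the nominal rate and overshoot, and let $x$ solve (3) in $G$ on $[a,\tau]$. The points $x(\sigma+h)$ and $\varphi_0(\sigma+h;\sigma,x(\sigma))$ lie in $G$ and differ by $h\delta(x(\sigma),\sigma)+o(h)$. So the continuous function $\sigma\mapsto|\varphi_0(\tau;\sigma,x(\sigma))-x_*(\tau)|$ has upper right derivative at most $K_0e^{-c_0(\tau-\sigma)}|\delta(x(\sigma),\sigma)|$. Integration gives an Alekseev–Gröbner estimate, as in [7]:
$$|x(\tau)-x_*(\tau)|\le K_0e^{-c_0(\tau-a)}\operatorname{diam}G+\frac{K_0}{c_0}\sup_{G\times[a,\infty)}|\delta| .$$

Given $\rho>0$, choose $T_1$ so that the second term is at most $\rho/2$ for $a\ge T_1$. Choose $T_2$ so that the first is at most $\rho/2$ for $\tau-a\ge T_2$. Taking $a=s+T_1$, every solution that starts in $G$ at time $s$ is within $\rho$ of $x_*$ from time $s+T_1+T_2$ on. This proves convergence. If $\omega(\rho)\le\eta$, then (15) and (18) give Part 1 with
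$$C=K\exp\bigl((T_1+T_2)\,\omega(\operatorname{diam}G)\bigr).$$

Part 2 is Lemma 2 with $\delta_0=0$ and $z=x_*$. The equivalence follows by taking $\eta<\lambda$ in Part 1 and a vanishing $\gamma$ in Part 2. ∎

**Remark 3.** Condition (18) is automatic when $f$ is time-invariant or periodic and $\zeta$ depends only on time. If $f$ is time-invariant, $x_*$ is an interior equilibrium and $\zeta>0$ is constant, then (19) becomes
$$\zeta<-\mu(\nabla f(x_*)).$$
The contraction rate at the equilibrium replaces the worst rate over $G$, and it cannot be replaced by anything larger.

**Remark 4.** Necessity concerns the class: a particular perturbation may preserve IES even when (14) fails. The perturbations constructed above may have large $\|\nabla_x\delta\|$, so we do not claim necessity under an additional two-sided Lipschitz bound. For nonconvex sets, necessity is proved only under (C) or in the setting of Corollary 2.

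## IV. Certification Via Scalar Weights

Condition (14) involves a supremum over paths. We now replace it by a pointwise inequality, with no loss.

**Assumption 3.** Assumption 1 holds together with (B) or (C). The set $G$ is compact, and $\zeta$ is finite and continuous.

**Problem 1.** Given $\lambda>0$ and $\kappa\ge0$, find a $C^1$ function $V(x,t)$ such that, on $G\times[0,\infty)$,
$$0\le V\le\kappa,\qquad\partial_tV+\nabla_xV^\top f+\gamma\,|\nabla_xV|_*+\mu(\nabla_xf)+\zeta\le-\lambda. \tag{20}$$

This problem is convex in $V$. It asks for contraction in the weighted norm $e^{V(x,t)}|\cdot|$, and $V=0$ recovers the classical subadditivity test. Scalar weights appear as sufficient conditions in [8], and auxiliary functions are known to give sharp bounds on time averages [19]. Theorem 3 adds that a scalar weight is necessary for robust IES, so matrix-valued metrics cannot certify a larger margin for this class. The smoothing step below follows Krylov's device of shaking the coefficients [20].

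**Theorem 4.** Let Assumption 3 hold.

1. If (20) has a solution, then (3) is IES for every $\delta\in\mathcal D$, with rate $\lambda$ and overshoot $Ke^\kappa$.
2. If $\kappa(\lambda)<\infty$ and $0<\epsilon<\lambda$, then (20) has a solution with parameters $\lambda-\epsilon$ and $\kappa(\lambda)+\epsilon$. If $f,\zeta,\gamma$ do not depend on time, $V$ can be chosen to be a polynomial in $x$.

In particular, (3) is IES for every $\delta\in\mathcal D$ if and only if Problem 1 is solvable for some $\lambda>0$ and $\kappa\ge0$.

*Proof.* Along an admissible path, (20) gives $\frac d{d\tau}V(y,\tau)\le-\lambda-m(y,\tau)$. Hence $\kappa(\lambda)\le\kappa$, and Theorem 3 proves Part 1.

For Part 2, write $\kappa=\kappa(\lambda)$, fix $\eta>0$, and extend $m$ continuously to $\mathbb R^n\times[0,\infty)$. We first work on a compact interval $J=[a,b]$. For $\rho\in[0,1]$, call an absolutely continuous curve on a compact subinterval of $[a,b+1]$ a *$\rho$-path* if
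$$\operatorname{dist}(y,G)\le\rho,\qquad|\dot y-f(y,\tau)|\le\gamma(\tau)+\rho .$$
These curves are uniformly bounded and uniformly Lipschitz. A uniform limit of $\rho_k$-paths, with convergent end times and $\rho_k\to\rho$, is a $\rho$-path, as the integrated velocity constraint shows. The $0$-paths are admissible. By the Arzelà–Ascoli theorem, there is therefore $\rho>0$ such that $\int(m+\lambda)\,d\tau\le\kappa+\eta$ along every $\rho$-path.

Let $U(x,s)$ be the supremum of this integral over the $\rho$-paths that start at $(x,s)$, including the path of duration zero. Put $U=0$ where there is no such path. Then $0\le U\le\kappa+\eta$, and the same compactness shows that $U$ is upper semicontinuous.

By uniform continuity, there is $r\in(0,\frac12]$ with the following property. Let $(x,s)\in G\times J$ and $d=f(x,s)+u$ with $|u|\le\gamma(s)$, and let $|x'|\le r$ and $s',h\in[0,r]$. Then the segment that starts at $(x+x',s+s')$ with velocity $d$ and duration $h$ is a $\rho$-path, and $m\ge m(x,s)-\eta$ along it. Concatenating paths gives
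$$U(x+x'+hd,\,s+s'+h)-U(x+x',\,s+s')\le-h\bigl(m(x,s)+\lambda-\eta\bigr).$$
Let $V_J(x,s)$ be the average of $U(x+x',s+s')$ against a smooth probability density supported on these shifts. The function $V_J$ is smooth, with $0\le V_J\le\kappa+\eta$. Average the last inequality, divide by $h$, let $h\downarrow0$, and maximize over $u$. We obtain
$$\partial_tV_J+\nabla_xV_J^\top f+\gamma|\nabla_xV_J|_*+m\le-\lambda+\eta\quad\text{on }G\times J .$$

For $k\ge0$, let $J_k=[(k-1)T,(k+1)T]\cap[0,\infty)$. Let $\chi_k(t)=\cos^2\bigl(\pi(t-kT)/(2T)\bigr)$ on $J_k$, and $\chi_k=0$ elsewhere. These weights are $C^1$, sum to one, and satisfy $\sum_k|\chi_k'|\le\pi/T$. Take $T\ge\pi(\kappa+\eta)/\eta$. By convexity, $V=\sum_k\chi_kV_{J_k}$ satisfies (20) with parameters $\lambda-2\eta$ and $\kappa+\eta$.

For time-invariant data, replace $V$ by its average over $t\in[0,T]$. By convexity, this costs at most $(\kappa+\eta)/T\le\eta$ in the rate. Then approximate it in $C^1$ by a polynomial on a ball containing $G$, and add a small constant. This costs at most a further $\eta$ in each parameter. Taking $\eta=\epsilon/4$ proves Part 2. The last assertion follows from (14). ∎

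### A. Examples

Consider first the nominal system of [7],
$$f(x)=\begin{bmatrix}-2x_1+x_2-\sin x_1\\-2x_2-x_1+\cos x_2-1\end{bmatrix},\qquad G=\{x:|x|_2\le40\},$$
with the Euclidean norm and a constant $\zeta>0$. Here
$$\mu(\nabla f(x))=-2+\max\{-\cos x_1,\,-\sin x_2\},$$
so the best contraction rate on $G$ is $c=1$. Since $f(0)=0$, the ball is forward invariant. Condition (4) covers the class when $\zeta<1$. Corollary 1 shows that this is exact if the amplitude is unrestricted.

For vanishing perturbations, Corollary 2 gives the exact condition $\zeta<2$. The eigenvalues of $\nabla f(0)$ have real part $-5/2$, so they would overstate the margin. The obstruction is visible in the matrix
$$B=\begin{bmatrix}2&-1\\1&2\end{bmatrix},\qquad\mu(B)=2,\qquad\nabla f(0)+B=\operatorname{diag}(-1,0).$$

Persistent perturbations can exceed the margin $1$ as well. If $\gamma<\pi/2$ is constant, every admissible path satisfies $|y(\tau)|_2\le\gamma+40e^{-(\tau-s)}$. The function $\mu(\nabla f)$ is $1$-Lipschitz and at most $-1$, and it is at most $-2+\sin\gamma$ for $|x|_2\le\gamma$. Therefore
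$$\mu(\nabla f(y(\tau)))\le-2+\sin\gamma+\min\{1,\,40e^{-(\tau-s)}\}.$$
The last term has integral at most $1+\log40$. For $\zeta<2-\sin\gamma$, Theorem 3 thus gives IES with rate $2-\sin\gamma-\zeta$ and overshoot $40e$.

In one dimension the exact margin is explicit at every amplitude. Let $G$ be a nondegenerate compact interval that is forward invariant for a time-invariant $f$, and let $\gamma>0$ and $\zeta\ge0$ be constants. Then (3) is IES for every $\delta\in\mathcal D$ if and only if
$$\zeta<\min\{-f'(x):x\in G,\ |f(x)|\le\gamma\}. \tag{21}$$
Necessity follows from (14), because the constant path at each such $x$ is admissible. For sufficiency, take $V'=-M\operatorname{sign}(f)\,(|f|-\gamma)_+$. The left side of the differential inequality in (20) becomes $f'+\zeta-M(|f|-\gamma)_+^2$. By (21) and compactness, this is negative on $G$ for large $M$.

For instance, $f(x)=-x/(1+x^2)$ is not infinitesimally contracting on $[-R,R]$ when $R>1$, so the result of [7] does not apply. For $\gamma<R/(1+R^2)$, formula (21) gives the exact condition
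$$\zeta<\tfrac12\left(1-4\gamma^2+\sqrt{1-4\gamma^2}\right).$$

## V. Conclusion

Under Assumptions 1 and 2, we characterized when a class of one-sided Lipschitz perturbations preserves IES, for an arbitrary norm and each nominal system. The characterization gives the exact rates, and on convex sets the exact overshoot. Under the additional hypotheses of Corollary 2 and Theorem 4, the test reduces to one nominal trajectory and to one scalar inequality, respectively. We have not determined the exact margin under an additional two-sided Lipschitz bound, or for persistent perturbations on nonconvex sets that are not robustly invariant.
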